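# A Short Proof of Löwe's Theorem on Randomized Parallel Local Search

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of Löwe's $L^2$ estimates for randomized parallel local search, built on an irreducible reversible random walk on a finite set. After correcting two misprints, we obtain his inequalities for an explicit choice of the spectral gap constant in the cooling schedule. For every valid choice of that constant we prove a slightly different form of them, and we show that some change is then necessary. The proof uses a Gibbs measure on edges, a single term of the Dirichlet form, and a linear differential inequality.

*Key words and phrases.* Local search, Reversible Markov chains, Spectral gap, Simulated Annealing.

## 1. Introduction

Suppose that a function $U$ is to be minimized over the vertices of a finite connected graph. Parallel local search inspects the whole neighborhood of the current vertex and moves to its best point, so it cannot leave a strict local minimum. Löwe [L] proposed to draw the next vertex from a Gibbs distribution on the neighborhood instead, and to lower the temperature logarithmically, as in simulated annealing [K83], [Ha88]. His main result [L, Theorem 3.6] assumes that the underlying random walk is irreducible and reversible. It bounds the $L^2$ distance between the law of the process and the invariant measure at the current temperature, and with it the probability of any set of vertices.

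The proof in [L], the only one we know for this algorithm, has three stages. The invariant measure is estimated by the Matrix Tree Theorem and a reversal of paths in trees. The generator is then symmetrized, and its spectral gap is bounded as in Holley and Stroock [HS88], by joining all pairs of vertices by paths and estimating the load on each edge. Finally, the estimates for the process are quoted from Deuschel and Mazza [DM94]. The same path argument and the same quotation serve in later work on reversible variants of annealing; see [Ch19, Lemma 4.1 and Corollary 3.1].

Here each stage takes a few lines, and no outside result is used.

1. The invariant measure is the marginal of a Gibbs measure on edges with energy $U(x)+U(y)$. This removes the Matrix Tree Theorem and the symmetrization.
2. For the spectral gap we compare each vertex with one fixed minimum and keep only one edge of the Dirichlet form. No loads are counted, and the partition function cancels.
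3. The squared $L^2$ distance satisfies a linear differential inequality, which has constant coefficients as a function of the inverse temperature.

These ingredients have precedents. The reversibility of such kernels appears in Zanella [Z20, Section 2.1] and is familiar for biased walks on networks [MPL17, Section 3.2.2]. The second step is a pared-down form of the path method of [HS88] and [DS91]; rooted paths are also used, for a different quantity, in [HJLWZ26]. Differentiating the norm of the density is the method of [HS88], [G92] and [DM94]. Our contribution is the short complete argument.

The statement in [L] needs some care. The factor $t$ is missing from its schedule, and a set is interchanged with its complement. Its spectral gap constant $c$ is only asserted to exist. We prove the inequalities of [L], with these two misprints corrected, for all $c$ below an explicit threshold. For every valid $c$ we prove a version in which the initial norm is taken at time $0$ and the probabilities are centered.

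Section 2 sets up the process and its constants. Section 3 contains the proof, followed by a comparison with the printed statement.

## 2. The Model

Let $X$ be a set with $n$ elements, $2\le n<\infty$, and let $U:X\to\mathbb R$ satisfy $\min U=0$. Let $q$ be an irreducible stochastic matrix on $X$, reversible for a probability measure $\pi$. Thus
$$\alpha(x,y):=\pi(x)q(x,y)$$
is symmetric. Distinct vertices $x,y$ are neighbors if $\alpha(x,y)>0$. We write $\mathcal N(x)$ for the set of neighbors of $x$, and $\alpha_*$ for the least value of $\alpha$ on pairs of neighbors. Then $\alpha_*\le\frac12$, and $\pi(x)\ge\alpha_*$ for all $x$.

At inverse temperature $\beta\ge0$ the search has transition matrix and generator
$$q_\beta(x,y)=\frac{q(x,y)e^{-\beta U(y)}}{\sum_z q(x,z)e^{-\beta U(z)}},\qquad L_\beta=q_\beta-I .$$
Given a schedule $\beta_t$ with $\beta_0=0$, we abbreviate the subscript $\beta_t$ to $t$. The search process $(Y_t)_{t\ge0}$ is the Markov process with generators $L_t$, so its law $p_t$ solves $\dot p_t=p_tL_t$.

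The schedule depends on a critical depth $m$. Let $\kappa_x$ minimize $U$ on $\{x\}\cup\mathcal N(x)$, and put
$$H(x,y)=U(x)+U(y),\qquad W(x)=U(x)+U(\kappa_x).$$
Note that $W\ge0$ and that $W$ vanishes exactly where $U$ does. For $x\ne y$, let $h(x,y)$ be the least number such that some path from $x$ to $y$ has $H\le h(x,y)$ on all its edges. Put $h(x,x)=0$ and
$$m=\max_{x,y}\big(h(x,y)-W(x)-W(y)\big)\ \ge 0. \tag{1}$$

**Remark 2.1.** This is the constant $m$ of [L]. It is defined there through
$$V(x)=\min_g\sum_{(y,z)\in g}\big(U(z)-U(\kappa_y)\big),$$
where $g$ runs over the spanning trees directed towards $x$. Each summand equals $H(y,z)-W(y)$, and each $y\ne x$ starts exactly one edge of $g$. So the sum is $\sum_{(y,z)\in g}H(y,z)-\sum_{y\in X}W(y)+W(x)$. Its first term does not depend on the orientation of the tree, whence $V-\min V=W$. The height $U(z)-U(\kappa_y)+V(y)-\min V$ that [L] assigns to an edge is therefore $H(y,z)$, and the definition of $m$ there becomes (1).

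## 3. On the Convergence of the Search Process

Consider the Gibbs measure on $X\times X$ with energy $H$, and its marginal:
$$R_\beta(x,y)=\frac{\alpha(x,y)e^{-\beta H(x,y)}}{Z_\beta},\qquad \pi_\beta(x)=\sum_yR_\beta(x,y).$$
Here $Z_\beta$ makes the total mass $1$. In particular $\pi_0=\pi$.

**Lemma 3.1.** *We have $\pi_\beta(x)q_\beta(x,y)=R_\beta(x,y)$, so $q_\beta$ is reversible with invariant measure $\pi_\beta$. Moreover,*
$$\pi_\beta(x)\le \pi(x)\,\frac{e^{-\beta W(x)}}{Z_\beta}. \tag{2}$$

*Proof.* For fixed $x$, the row $R_\beta(x,\cdot)$ is proportional to $q_\beta(x,\cdot)$ and has sum $\pi_\beta(x)$. This gives the identity, and $R_\beta$ is symmetric. The bound holds because $H(x,y)\ge W(x)$ whenever $\alpha(x,y)>0$. □

**Remark 3.2.** The derivative of $\log\pi_\beta(x)$ is the $R_\beta$-mean of $H$ minus its conditional mean given that the first coordinate is $x$. Hence every $M\ge2\max U$ satisfies
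$$\Big|\frac{d}{d\beta}\log\pi_\beta(x)\Big|\le M\qquad\text{for all }x\in X,\ \beta\ge0. \tag{3}$$

Write $\langle\cdot,\cdot\rangle_\beta$, $\|\cdot\|_{2,\beta}$ and $\operatorname{Var}_\beta$ for the scalar product, norm and variance in $L^2(\pi_\beta)$. By Lemma 3.1 the Dirichlet form is
$$\mathcal E_\beta(\phi,\phi)=-\langle\phi,L_\beta\phi\rangle_\beta=\frac12\sum_{y,z}R_\beta(y,z)\big(\phi(y)-\phi(z)\big)^2 .$$
The spectral gap $\lambda_\beta$ is the infimum of $\mathcal E_\beta(\phi,\phi)/\operatorname{Var}_\beta(\phi)$ over nonconstant $\phi$.

**Lemma 3.3.** *With $c=\alpha_*/n^2$,*
$$\lambda_\beta\ge c\,e^{-\beta m}\qquad\text{for all }\beta\ge0. \tag{4}$$

*Proof.* Fix $\phi$ and a vertex $o$ with $U(o)=0$. By (1), each $x\neq o$ is joined to $o$ by a self-avoiding path on which $H\le m+W(x)$. The path has fewer than $n$ edges, so $\phi$ changes by at least $|\phi(x)-\phi(o)|/n$ across one of them. Keeping only this edge in the Dirichlet form, and then using (2), we get
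$$\mathcal E_\beta(\phi,\phi)\ \ge\ \frac{\alpha_*e^{-\beta(m+W(x))}}{Z_\beta}\cdot\frac{(\phi(x)-\phi(o))^2}{n^2}\ \ge\ c\,e^{-\beta m}\,\frac{\pi_\beta(x)}{\pi(x)}\big(\phi(x)-\phi(o)\big)^2 .$$
This also holds for $x=o$. Average over $x$ with the weights $\pi(x)$, and use $\sum_x\pi_\beta(x)(\phi(x)-\phi(o))^2\ge\operatorname{Var}_\beta(\phi)$. □

We come to the main result. Let $f_t=p_t/\pi_t$, and put $a_x=(1/\pi(x)-1)^{1/2}$.

**Theorem 3.4.** *Let $M>0$ and $c>0$ be any constants satisfying (3) and (4), and let*
$$\beta_t=\frac1m\log\Big(1+\frac{2mc}{3M}\,t\Big),$$
*read as $\beta_t=2ct/(3M)$ if $m=0$. The following hold for every initial law, all $t\ge0$, all $x\in X$ and all $A\subset X$.*

*(a) We have*
$$\|f_t-1\|_{2,t}\le \tfrac1{\sqrt2}+e^{-M\beta_t}\|f_0-1\|_{2,0}, \tag{5}$$
$$\big|P^x(Y_t\in A)-\pi_t(A)\big|\le\pi_t(A)^{1/2}\Big(\tfrac1{\sqrt2}+e^{-M\beta_t}a_x\Big). \tag{6}$$

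*(b) If $c\le\alpha_*^2/n^2$, in which case (4) is automatic, then also*
$$\|f_t-1\|_{2,t}\le 1+e^{-M\beta_t}\|f_0-1\|_{2,t}, \tag{7}$$
$$P^x(Y_t\in A)\le\pi_t(A)^{1/2}\big(1+e^{-M\beta_t}+a_x\big). \tag{8}$$

*Proof.* The schedule solves $3M\dot\beta_t=2ce^{-m\beta_t}$. So by (4) the inequality
$$2\lambda_t\ge(k+1)M\dot\beta_t \tag{9}$$
holds with $k=2$. Let $k>0$ be any constant for which it holds, and put
$$u_t=\|f_t-1\|_{2,t}^2=\operatorname{Var}_t(f_t)=\sum_y\frac{p_t(y)^2}{\pi_t(y)}-1 .$$
From $\dot p_t=p_tL_t$, (3) and (9),
$$\dot u_t=-2\mathcal E_t(f_t,f_t)-\sum_yf_t(y)^2\dot\pi_t(y)\ \le\ -2\lambda_tu_t+M\dot\beta_t(1+u_t)\ \le\ M\dot\beta_t(1-ku_t).$$
Thus $e^{kM\beta_t}(u_t-1/k)$ is nonincreasing, and
$$u_t\le\frac1k+e^{-kM\beta_t}u_0. \tag{10}$$

(a) Taking $k=2$ and square roots gives (5). If $Y_0=x$, then $u_0=a_x^2$, and (6) follows by applying the Cauchy–Schwarz inequality to $\langle 1_A,f_t-1\rangle_t$.

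(b) Now Lemma 3.3 gives $2\lambda_t\ge(3/\alpha_*)M\dot\beta_t$, so we may take $k=2/\alpha_*\ge4$. By (3) we have $\pi_0\le e^{M\beta_t}\pi_t$, hence $u_0\le e^{M\beta_t}\|f_0-1\|_{2,t}^2$. Inserting this in (10) gives (7). Finally, $a_x^2\ge1-\pi(x)\ge\alpha_*$, so $1/k\le 2a_x$. For $Y_0=x$, (10) therefore gives
$$\|f_t\|_{2,t}^2=1+u_t\le1+\tfrac1k+a_x^2\le(1+a_x)^2 .$$
The Cauchy–Schwarz inequality for $\langle1_A,f_t\rangle_t$ yields (8). □

The proof is now complete. The remaining remarks concern the meaning and the form of the statement.

**Remark 3.5 (Concentration on the minima).** Suppose that $q(o,o')>0$ for some global minima $o,o'$, possibly equal. Then $Z_\beta\ge\alpha(o,o')$. For nonconstant $U$, put $w=\min\{W(y):U(y)>0\}>0$. From (2) and (6),
$$\pi_t(U>0)=O(e^{-w\beta_t}),\qquad P^x\big(U(Y_t)>0\big)=O(e^{-w\beta_t/2}).$$
This supposition is tacit in [L, Lemma 3.1]. Without it every step from a global minimum leaves the set of global minima, so $\pi_\beta(U=0)\le\frac12$ for all $\beta$. Theorem 3.4 does not need it.

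**Remark 3.6 (The printed statement).** Inequalities (7) and (8) are those of [L, Theorem 3.6], with two corrections. We have restored the factor $t$, without which the schedule is constant. We have also written $Y_t\in A$ where [L] has $Y_t\notin A$. The latter cannot be meant: for $A=\{U>0\}$ in Remark 3.5, the left side would tend to $1$ and the right side to $0$.

For arbitrary $c$ satisfying (4), inequality (8) still holds if $\pi(x)\le16/17$, since then $1/k\le2a_x$ already for $k=2$. It also holds if $\pi_t(A)\le1/12$, when (6) gives the stronger bound $\pi_t(A)^{1/2}(1+e^{-M\beta_t}a_x)$.

**Remark 3.7 (Some restriction on $c$ is necessary in (b)).** Neither (7) nor (8) follows from (3) and (4) alone.

For (7), take $X=\{0,1\}$, $U=(1,0)$, $\pi(0)=\varepsilon$, $q(x,y)=\pi(y)$ and $Y_0=0$. Then $m=0$ and $\lambda_\beta=1$, and we may take $c=M=1$. Fix $t>0$ and let $\varepsilon\to0$. Then $p_t(0)\to e^{-t}=e^{-3\beta_t/2}$ and $\pi_t(0)\sim\varepsilon e^{-\beta_t}$. After multiplication by $\sqrt\varepsilon$, the left side of (7) tends to $e^{-\beta_t}$ and the right side to the smaller number $e^{-3\beta_t/2}$.

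For (8), take $X=\{0,1,2\}$, $U=(1,0,0)$, $Y_0=0$ and $\delta=1/100$. Let the nonzero values of $\alpha$, up to symmetry, be in the ratio
$$\alpha(0,0):\alpha(0,1):\alpha(1,1):\alpha(1,2)=1:\varepsilon:(1-\delta)\varepsilon^2:\delta\varepsilon^2 .$$
Again $m=0$. Put $s=\varepsilon e^\beta$ and $v=s/(1+s)$. The nontrivial eigenvalues of $q_\beta$ solve $\mu^2+\delta v\mu=\delta v(1-v)$, so they are at most $1/20$. We may thus take $c=0.9$ and $M=2$, which gives $\dot s=0.3s$. The forward equation implies
$$\dot p_t(1)\le s+p_t(2)-p_t(1),\qquad \dot p_t(2)\le\delta s\,p_t(1)-p_t(2).$$
These give in turn $p_t(2)\le\delta s$, $p_t(1)\le1.01s/1.3$ and $p_t(2)\le0.49\,\delta s^2$. Hence, for $A=\{0,1\}$,
$$P^0(Y_t\in A)\ge1-0.49\,\delta s^2,\qquad \pi_t(A)^{1/2}=1-\tfrac12\delta s^2+O(s^3).$$
Fix a small $s$ and let $\varepsilon\to0$, choosing $t$ so that $\varepsilon e^{\beta_t}=s$. The bracket in (8) tends to $1$, so (8) fails.

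Both failures persist with $m>0$. Attach a path $1,y,z$ with $U(y)=\eta$, $U(z)=0$, $\alpha(1,y)=\eta$ and $\alpha(y,z)=\eta^2$, and renormalize $\alpha$. Then $m=\eta$. As $\eta\to0$, the measure $R_\beta$ tends to the old one, and $q_\beta$ tends to the old matrix extended by the deterministic moves $z\to y\to1$. Both limits are uniform in $\beta$, and the extension only adds two zero eigenvalues. So (3) and (4) hold with constants tending to the old ones, and a strict violation at a fixed time survives by continuity.
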